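# A Short Proof of a Factor 7 Integrality Gap Bound for Subset Feedback Set Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the subset feedback set problems we are given an undirected graph with a set of terminals, and we must destroy every cycle through a terminal at minimum cost. Edges are deleted in Subset-FES and nodes are deleted in Subset-FVS; weights are non-negative. Chekuri and Madan gave polynomial-sized LP relaxations for both problems with integrality gap at most 13. Their proof rests on a case analysis of the cycles that survive a threshold rounding.

We give a short, self-contained proof of their theorem that treats both problems at once and lowers the bound to 7. We round a variant of their LP with two complementary thresholds, and the case analysis is replaced by the fact that a union of two matchings is bipartite. The proof also gives a deterministic 7-approximation for Subset-FVS, for which the best previous ratio we know of is 8.

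## 1 Introduction

The Feedback Vertex Set problem (FVS) asks for a cheapest set of nodes that meets every cycle of a graph. This paper is about two variants in which only some of the cycles matter. In both, the input is an undirected graph $G$ and a set $S\subseteq V(G)$ of terminals. As in [6], the cycles through a terminal are called *interesting*.

**Subset Feedback Vertex Set (Subset-FVS):** Given non-negative node weights, find a lightest set of nodes that meets every interesting cycle.

**Subset Feedback Edge Set (Subset-FES):** Given non-negative edge weights, find a lightest set of edges that meets every interesting cycle.

Even, Naor, Schieber and Zosin [7] gave a 2-approximation for Subset-FES, and Even, Naor and Zosin [8] gave an intricate 8-approximation for Subset-FVS. The obvious LP, with one covering constraint per interesting cycle, has a logarithmic integrality gap [7]. Chekuri and Madan [6] strengthened it with labeling variables and proved that both problems have polynomial-sized formulations with gap at most 13. We give a simpler proof of their theorem, with a smaller constant.

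**Theorem 1.1.** *In undirected graphs with non-negative weights, each of* Subset-FES *and* Subset-FVS *has a polynomial-sized integer programming formulation whose LP relaxation has integrality gap at most 7. Any fractional solution can be rounded within this factor in deterministic polynomial time.*

For Subset-FVS, the gap bound 13 and the approximation ratio 8 are reported as the best known in the recent paper [5]. Theorem 1.1 improves both. For Subset-FES, the algorithm of [7] still has the better ratio. Our proof of the theorem uses no result from earlier papers.

### 1.1 The idea for the new rounding

After subdividing edges, both problems become the task of deleting nodes so that no edge of a given matching lies on a cycle. Call these edges *special*. The components that remain when the special edges are removed as well are called *pieces*.

In a feasible solution, the special edges join the pieces into a forest. Directing this forest away from its roots gives each special edge a *head*, and no piece contains two heads. The converse almost holds: if such heads exist, then one more cut in each connected component yields a feasible solution. So the main task is to choose heads and separate them from each other.

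The LP splits the role of head fractionally between the two ends of each special edge. We give one end a threshold $\theta\in(1/3,1/2)$ and the other the threshold $1-\theta$. The end whose share exceeds its threshold becomes the head. Two heads can escape separation only if both have the low threshold, and the pairs at risk form a matching because $\theta>1/3$. The special edges form a second matching. A two-coloring of the union assigns the thresholds so that no pair at risk gets two low ones.

The labeling LP, the interval $(1/3,1/2)$ and the plan of rounding in two steps are due to Chekuri and Madan [6]. They use one label per terminal and the same threshold for all labels. They then classify the label patterns on surviving cycles, compare pairs of cycles that share a terminal, and use an induction along a connecting path for pairs that do not. This requires every interesting cycle to contain two terminals, and a further argument carries it from edges to nodes.

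What is new here is to give the two ends of a special edge separate labels and complementary thresholds. This makes all of those arguments unnecessary. It also spreads each threshold over an interval twice as long, which halves the cost bound for the first step.

### 1.2 Other Related Work

FVS has a 2-approximation [2, 3]. Chandrasekaran, Chekuri, Fiorini, Kulkarni and Weltge [4] showed that the LP of [6] has gap at most 2 in this special case, and an iterative rounding 2-approximation for FVS appears in [5]. The formulations in [4] use the classical fact that a graph has an orientation with in-degrees at most one exactly when each component has at most one cycle. Our heads are such an orientation of the graph of pieces. Ahn, Kim and Lee [1] adapted the rounding of [6] to FVS with precedence constraints, again by first reaching one cycle per component. These results do not cover general terminal sets.

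Cutting at a random level of a potential, which we do in both steps, is the standard way to round the minimum cut LP.

### 1.3 Organization

Section 2 contains the whole proof of Theorem 1.1. Appendix A, which is not needed for the theorem, shows that the bound 7 also holds for the original Subset-FVS relaxation of [6].

## 2 LP-relaxation based 7-approximation for Subset-FES and Subset-FVS

We first put the two problems in a common form, by subdivisions of the kind used in [6, 7]. An instance consists of:

- a graph $H=(V,E)$;
- a matching $M\subseteq E$ of *special* edges, whose set of ends is denoted by $T$;
- a set $D\subseteq V\setminus T$ of deletable nodes, with weights $w\ge 0$.

A cycle of $H$ is *interesting* if it uses a special edge. A set $X\subseteq D$ is *feasible* if it meets every interesting cycle. For any $X\subseteq D$, the *pieces* of $H-X$ are the connected components of the graph obtained from $H-X$ by removing the edges in $M$.

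To obtain this form from $G$, replace each edge $e=uv$ by a path $u,c_e,a_e,b_e,v$ through three new nodes. Make $a_eb_e$ special if $u$ or $v$ is a terminal. The interesting cycles of $H$ are then exactly the subdivided interesting cycles of $G$. For Subset-FVS let $D=V(G)$, with the given weights. For Subset-FES let $D=\{c_e: e\in E(G)\}$, and give $c_e$ the weight of $e$. In both cases the feasible solutions and their weights are unchanged.

### 2.1 LP formulation

There are three kinds of variables.

- $z(v)$ indicates that node $v$ is deleted.
- $x_a(v)$, for $a\in T$, indicates that $a$ is a head and $v$ lies in its piece.
- $p_e(v)$, for $e=ab\in M$, indicates that $v$ can still be reached from $a$ without using $e$. Here we fix an order of the two ends of each special edge.

The relaxation, which we call Subset-Rel, is as follows. All variables lie in $[0,1]$, and (3) and (5) are imposed for both orders of $u$ and $v$.

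$$
\begin{array}{lllr}
\min & \displaystyle\sum_{v\in D} w(v)z(v) & & \\[2mm]
\text{s.t.} & z(v)+\sum_{a\in T}x_a(v)\le 1 & v\in V & (1)\\[1mm]
& x_a(a)+x_b(b)=1 & ab\in M & (2)\\[1mm]
& x_a(u)\le x_a(v)+z(v) & a\in T,\ uv\in E\setminus M & (3)\\[1mm]
& p_e(a)=1,\quad p_e(b)=0 & e=ab\in M & (4)\\[1mm]
& p_e(u)\le p_e(v)+z(v) & e\in M,\ uv\in E\setminus\{e\} & (5)\\[1mm]
& z(v)=0 & v\in V\setminus D & (6)
\end{array}
$$

Its size is polynomial. The integer program restricts all variables to $\{0,1\}$.

Given a solution, a function $f:V\to\mathbb R$ and a number $t$, define

$$\operatorname{cut}(f,t)=\{v\in V:\ f(v)\le t<f(v)+z(v)\}.$$

Every node of this set has $z(v)>0$ and is therefore deletable.

**Lemma 2.1.** *Suppose that $f(u)\le f(v)+z(v)$ whenever $v$ immediately follows $u$ on a path $P$. If $f>t$ at the start of $P$ and $f\le t$ at its end, then $P$ meets $\operatorname{cut}(f,t)$.*

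**Proof:** Let $v$ be the first node of $P$ with $f(v)\le t$, and let $u$ be its predecessor. Then $t<f(u)\le f(v)+z(v)$. □

**Lemma 2.2.** *A set $X\subseteq D$ is feasible if and only if its indicator vector is the $z$-part of a 0/1 solution of* Subset-Rel.

**Proof:** Suppose there is such a solution. For each $e=ab\in M$, constraints (4), (5) and Lemma 2.1 show that every $a$–$b$ path in $H-e$ meets $\operatorname{cut}(p_e,0)\subseteq X$. So $X$ is feasible.

Conversely, let $X$ be feasible and let $z$ be its indicator. Every special edge is a bridge of $H-X$, so contracting the pieces gives a forest. Root each of its trees, and let the head of a special edge be its end in the child piece. No piece contains two heads.

Let $x_a$ be the indicator of the piece of $a$ if $a$ is a head, and let $x_a=0$ otherwise. For $e=ab\in M$, let $p_e$ be the indicator of the component of $a$ in $H-X-e$. Then (1), (2), (4) and (6) hold. So do (3) and (5), because an edge of the stated kind that leaves the indicated set must end in $X$. □

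### 2.2 Rounding scheme and analysis

**Theorem 2.3.** *Given a solution $(x,p,z)$ of* Subset-Rel*, a feasible set of weight at most $7\sum_{v\in D}w(v)z(v)$ can be found in deterministic polynomial time.*

We describe a randomized rounding in two steps and remove the randomness at the end. The first step chooses the heads and separates them.

**Lemma 2.4.** *Algorithm 1 returns a set $X'\subseteq D$ and a set of heads such that:*

1. *with probability 1, exactly one end of each special edge is a head;*
2. *no piece of $H-X'$ contains two heads;*
3. *$\Pr[v\in X']\le 6z(v)$ for every node $v$.*

For $\theta\in(1/3,1/2)$, call two distinct nodes $a,b\in T$ *rivals* if the four numbers $x_a(a)$, $x_a(b)$, $x_b(a)$, $x_b(b)$ all exceed $\theta$. If $a$ had two rivals $b$ and $c$, then

$$x_a(a)+x_b(a)+x_c(a)>3\theta>1,$$

contrary to (1). So the rival pairs form a matching $R$ on $T$. Every cycle of the graph $(T,M\cup R)$ alternates between the two matchings, and hence this graph is bipartite.

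> **Algorithm 1** First cut
>
> 1. Choose $\theta$ uniformly from $(1/3,1/2)$ and form $R$.
> 2. Properly color $(T,M\cup R)$ with two colors, by any fixed efficient rule.
> 3. Select one color by a fair coin. Set $t_a=\theta$ for the nodes $a$ of that color and $t_a=1-\theta$ for the others.
> 4. Return $X'=\bigcup_{a\in T}\operatorname{cut}(x_a,t_a)$. The *heads* are the nodes $a\in T$ with $x_a(a)>t_a$.

By construction, $t_a\ge\theta$ for all $a$, and $t_a+t_b=1$ whenever $ab\in M\cup R$. Conditioned on $\theta$, the threshold $t_a$ is equally likely to be $\theta$ or $1-\theta$. Thus each $t_a$ is uniform on $(1/3,2/3)$, even though the coloring depends on $\theta$.

**Proof of Lemma 2.4:** *Part 1.* For $ab\in M$ we have $x_a(a)+x_b(b)=1=t_a+t_b$. So exactly one end is a head unless $t_a=x_a(a)$, an event of probability 0.

*Part 2.* Suppose that distinct heads $a$ and $b$ lie in the same piece. They are joined by a path of non-special edges that avoids $\operatorname{cut}(x_a,t_a)$. Since $x_a(a)>t_a$, constraint (3) and Lemma 2.1 give $x_a(b)>t_a$. Symmetrically, both $x_b(b)$ and $x_b(a)$ exceed $t_b$. All four numbers exceed $\theta$, so $a$ and $b$ are rivals. But then

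$$x_a(a)+x_b(a)>t_a+t_b=1,$$

contrary to (1).

*Part 3.* We may assume $z(v)\le 1/3$, since otherwise the bound is trivial. Let $\ell_a$ be the length of the part of the interval $[x_a(v),\,x_a(v)+z(v))$ that lies above $1/3$. As $t_a$ has density 3 on $(1/3,2/3)$, the union bound gives

$$\Pr[v\in X']\le 3\sum_{a\in A}\ell_a,\qquad\text{where } A=\{a\in T:\ell_a>0\}.$$

It remains to show that the sum is at most $2z(v)$. This is clear if $|A|\le2$, because each $\ell_a\le z(v)$. If $|A|\ge 3$, then (1) gives

$$\sum_{a\in A}\ell_a\ \le\ \sum_{a\in A}\Big(x_a(v)-\big(\tfrac13-z(v)\big)\Big)\ \le\ 1-z(v)-3\big(\tfrac13-z(v)\big)\ =\ 2z(v).\qquad\square$$

### 2.3 Second step of rounding

Fix an outcome of Algorithm 1 in which every special edge has a head. A count shows that one more cut per component is enough.

**Claim 2.5.** *Let $K$ be a connected component of $H-X'$, and let $e$ be a special edge that lies on a cycle of $K$. Then every interesting cycle of $K$ uses $e$.*

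**Proof:** Let $K$ have $m$ special edges. Their heads lie in distinct pieces, so $K$ contains at least $m$ pieces. Suppose that a special edge $e'$ lies on a cycle of $K-e$. Then $K-e-e'$ is connected. Removing the other $m-2$ special edges therefore leaves at most $m-1$ pieces, a contradiction. □

Choose $\rho$ uniformly from $(0,1)$, independently of the first step. In each component $K$ of $H-X'$ that has an interesting cycle, select by a fixed rule a special edge $e_K$ that lies on a cycle. Put

$$X''=\bigcup_K\big(V(K)\cap\operatorname{cut}(p_{e_K},\rho)\big).$$

**Proof of Theorem 2.3:** An interesting cycle that avoids $X'$ lies in some component $K$. By Claim 2.5 it consists of $e_K=ab$ and an $a$–$b$ path in $K-e_K$. By (4), (5) and Lemma 2.1, this path meets $X''$. Hence $X'\cup X''$ is feasible.

Conditioned on the first step, a node $v$ lies in at most one component, and it enters $X''$ only if $\rho$ falls in one interval of length $z(v)$. Together with Lemma 2.4 this gives

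$$\Pr[v\in X'\cup X'']\le 6z(v)+z(v)=7z(v).$$

So the expected weight is at most $7\sum_{v\in D} w(v)z(v)$.

The output depends on $\theta$ and $\rho$ only through comparisons of $\theta$, $1-\theta$ and $\rho$ with the numbers $f(v)$ and $f(v)+z(v)$, where $f$ is some $x_a$ or $p_e$. These comparisons divide the ranges of $\theta$ and $\rho$ into polynomially many open intervals. Try every pair of interval midpoints with both outcomes of the coin. This lists exactly the outputs of positive probability, and the lightest of them weighs at most the expectation. □

Theorem 1.1 follows from the reduction to the common form, Lemma 2.2 and Theorem 2.3.

**Concluding remarks:** We do not claim that the bound 7 is tight. The question of whether the relaxation of [6] has gap at most 2 for Subset-FVS, as it does for FVS [4], is not settled here.

## A Further Remarks on the Original Relaxation

The better constant for Subset-FVS does not come from using a stronger LP.

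**Corollary A.1.** *The relaxation* Subset-FVS-Rel *of [6] has integrality gap at most 7.*

**Proof:** That relaxation is defined on instances in which each terminal $s_i$ has exactly two neighbors $a_i,b_i$, and the triples $\{s_i,a_i,b_i\}$, $1\le i\le k$, are disjoint. Its variables $x(v,i)$ and $z(v)$ are non-negative, and every solution has the following properties:

- (a) $z=0$ on each triple, and $x(a_i,i)+x(b_i,i)=1$;
- (b) $z(v)+\sum_{i=1}^k x(v,i)\le1$ for each node $v$;
- (c) $x(u,i)\le x(v,i)+z(v)$ for each edge $uv$ with no terminal end, in both orders;
- (d) $\sum_{v\in C}z(v)\ge1$ for each interesting cycle $C$.

Form $H$ by replacing each path $a_i,s_i,b_i$ with a special edge $e_i=a_ib_i$, and let $D=V(H)\setminus T$. For a subgraph $F$ of $H$, let $d_F(a,v)$ be the least sum of $z$ over the nodes of an $a$–$v$ path in $F$, or $\infty$ if there is no such path. For $a\in\{a_i,b_i\}$ define

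$$x_a(v)=\max\{0,\ x(a,i)-d_{H-M}(a,v)\},\qquad p_{e_i}(v)=\max\{0,\ 1-d_{H-e_i}(a_i,v)\}.$$

Constraints (3) and (5) follow from the triangle inequality. Constraints (2) and (6) follow from (a), and (4) follows from (a) and (d).

To check (1), sum (c) along a shortest path to get $x_a(v)\le x(v,i)$ for $a\in\{a_i,b_i\}$. Moreover, $x_{a_i}(v)$ and $x_{b_i}(v)$ cannot both be positive. If they were, (a) would give $d_{H-M}(a_i,v)+d_{H-M}(b_i,v)<1$, so some $a_i$–$b_i$ path in $H-M$ would have length less than 1, contrary to (d). Hence $x_{a_i}(v)+x_{b_i}(v)\le x(v,i)$, and (1) follows from (b).

This is a solution of Subset-Rel with the same cost, and Theorem 2.3 applies to it. □
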